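\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{One Round versus Two for Convex Hulls, Triangulations,
and Voronoi Diagrams on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study how far the number of rounds can be reduced for geometric
problems on the congested $n$-clique, when every node starts with $n$
planar points with $O(\log n)$-bit coordinates and any node may report
any part of the answer. Jansson, Levcopoulos, Lingas, and Polishchuk
construct the Voronoi diagram of $n^2$ uniformly random points of a
square in $O(1)$ rounds with high probability. We show that with
$O(\log n)$-bit messages the optimal number of rounds is exactly two,
and that the message size needed for one round is
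$\Theta(\log^2 n/\log\log n)$ bits. Here Voronoi edges are reported
with their two sites. The same bounds hold for listing the triangles
of any triangulation of the points.

For worst-case points in general position, we show that a one-round
protocol with failure probability $o(1/n)$ needs messages of more than
$n^{1-\eps}$ bits for the convex hull, for the Voronoi diagram, and,
if nothing may be reported twice, for any triangulation. Here
$\eps\in(0,1)$ is any constant and the coordinates have
$O(\eps^{-1}\log n)$ bits. In contrast, two rounds with
$O(\log^{3/2}n)$-bit messages solve all three problems with high
probability, leaving the output unsorted.
\end{abstract}

\section{Introduction}

In the \emph{congested clique} of Lotker \emph{et al.}~\cite{LPPP},
$n$ nodes work in synchronous rounds. In a round, every node may send
a separate message to every other node, and local computation is free.
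The permitted message length is the \emph{bandwidth}. Its standard
value is $O(\log n)$ bits. Lenzen~\cite{L} showed that $n^2$ items,
$n$ per node, can be routed in 16 rounds and sorted in 37 rounds.

Jansson, Levcopoulos, Lingas, and Polishchuk~\cite{JLLP} studied sets
of $n^2$ planar points in this model. They obtained
$O(\min\{h,\log n\})$ rounds for a convex hull with $h$ vertices and
$O(\log^2 n)$ rounds for a triangulation. For uniformly random points
of a square, they obtained the Voronoi diagram within the square in
$O(1)$ rounds with high probability. Weakly smooth point sets were
later handled in $O(\log n)$ deterministic rounds~\cite{JLL}. In the
related coarse-grained and bulk-synchronous models, constantly many
communication phases suffice for planar hulls and
triangulations~\cite{DFRU}. With randomization, they also suffice for
three-dimensional hulls and hence for Voronoi diagrams~\cite{DDDFK,G}.
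A phase in those models is a complete routing step, which limits the
traffic of a node but not that of a link. So these results leave open
whether one or two clique rounds are enough.

Lower bounds for the congested clique are scarce, partly because
general multi-round bounds would have consequences in circuit
complexity~\cite{DKO}. Robinson~\cite{R} proved that a minimum
spanning tree in one round needs bandwidth $\Omega(\log^3 n)$, if each
tree edge must be reported by one of its endpoints. Beame, Koutris,
and Suciu~\cite{BKS} proved one-round bounds for database joins, with
answers reported anywhere, by counting the input tuples that a machine
can learn. Geometric lower bounds are known in other models, for
skylines delivered to a single coordinator~\cite{ZZ} and for the total
communication needed to find convex hulls in geometric
networks~\cite{HK}. We are not aware of an earlier lower bound for the
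problems of~\cite{JLLP} on the congested clique.

We let any node report any vertex, edge, or triangle of the answer,
and we put no restriction on how messages are encoded. Voronoi edges
are reported with their two sites. We prove three results.

First, we determine how far the bound of~\cite{JLLP} for random points
can be improved. One round suffices for the Voronoi diagram with
bandwidth $O(\log^2 n/\log\log n)$. With a sufficiently small constant
times this bandwidth, every one-round protocol succeeds with
probability at most $\exp(-n^{0.99})$. With the standard bandwidth,
two rounds are necessary and sufficient. The same holds for listing
the triangles of a triangulation, even if the protocol may choose the
triangulation (Theorems~\ref{thm:randlow} and~\ref{thm:randup}). The
lower bound is not caused by the volume of the data, since $O(n)$
points per node are enough. It is caused by the need to know that a
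region is \emph{empty}.

Second, we construct point sets in general position, with
$O(\eps^{-1}\log n)$-bit coordinates, for which one round requires
bandwidth above $n^{1-\eps}$ when the failure probability is $o(1/n)$.
This holds for the convex hull and for the Voronoi diagram. It also
holds for the edges or the triangles of an arbitrary triangulation,
provided that each is reported only once (Theorem~\ref{thm:worstlow}).
Sending the whole input to one node takes bandwidth $O(n\log n)$, so
the exponent cannot be raised above $1$.

Third, a second round removes this obstacle. For every point set in
general position, two rounds with bandwidth $O(\log^{3/2}n)$ give the
convex hull, the Delaunay triangulation, and the Voronoi diagram with
high probability (Theorem~\ref{thm:worstup}). Unlike the hull
algorithms of~\cite{JLLP}, our protocols do not sort their output.

\section{Preliminaries}

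We write $[n]=\{1,\dots,n\}$, take logarithms to base $2$, and assume
that $n$ is sufficiently large. A protocol has bandwidth $B$ if the
message on any given link in any given round has at most $2^B$
possible values, silence included. Our lower bounds allow shared
randomness, while our protocols use private random bits or none. As
in~\cite{JLLP}, \emph{with high probability} (w.h.p.) means with
probability at least $1-n^{-2}$.

The input $S$ consists of $n^2$ points, also called \emph{sites}, with
$n$ at each node. It is in \emph{general position} if the points are
distinct, no three are collinear, and no four are cocircular. At the
end, every node reports a list of \emph{items}, given by coordinates.
The items of the convex hull are its vertices. The items of a
triangulation are its triangles (\emph{triangle form}) or its edges
(\emph{edge form}). The two forms of the Voronoi diagram are those of
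its dual, the Delaunay triangulation. That is, one reports the three
sites of each Voronoi vertex or the two sites of each Voronoi edge.

A run is \emph{successful} if $S$ is in general position and the union
of the lists is exactly the set of items of the required structure. If
we ask for \emph{repetition-free} output, success also requires that
no item is reported twice.

Let $\Lambda=\{0,1/U,\dots,(U-1)/U\}^2$, where
$n^{11}\le U\le n^{O(1)}$, and put $\mu(T)=|T\cap\Lambda|/|\Lambda|$.
For a convex subset $T$ of the unit square, the \emph{measure}
$\mu(T)$ differs from the area of $T$ by $O(1/U)$. In a \emph{random
input}, node $i$ holds a sequence $X_i$ of $n$ points, and all $n^2$
points are independent and uniform in $\Lambda$. A line or a circle
contains at most $2U$ points of $\Lambda$. Hence general position
fails with probability $O(n^8/U)=O(n^{-3})$.

\begin{fact}[Chernoff bounds]\label{f:ch}
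Let $Y$ be a sum of independent $0$--$1$ variables. If $\Ex Y\ge m$
then $\Pr(Y\le m/2)\le e^{-m/8}$. If $\Ex Y\le m$ then
$\Pr(Y\ge 2m)\le e^{-m/3}$.
\end{fact}

\begin{fact}[McDiarmid~\cite{M}]\label{f:mcd}
Let $Y$ be a function of $N$ independent variables that changes by at
most $c$ when one variable is changed. Then
$\Pr(Y\le \Ex Y-\lambda)\le\exp(-2\lambda^2/(Nc^2))$ for $\lambda>0$.
\end{fact}

Our protocols produce their output by the following lemma. A
\emph{zone} is a finite Boolean combination of half-planes.

\begin{lemma}\label{lem:zones}
Let $S$ be in general position. Suppose that the plane is partitioned
into finitely many zones, each owned by and known to one node. Suppose
that each node knows a subset of $S$ containing all nearest sites of
every point of its zones. Then the convex hull and both forms of the
Delaunay triangulation can be reported repetition-free without further
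communication.
\end{lemma}

\begin{proof}
Within the zones of a node, the Voronoi diagram of its subset agrees
with that of $S$. A Delaunay triangle is reported by the owner of its
circumcenter. Direct every Voronoi edge in lexicographically
increasing order. If the edge ends in a vertex, the owner of that
vertex reports the dual edge. Otherwise all sufficiently distant
points of the edge lie in one zone, and the owner of that zone reports
it. Finally, the unbounded Voronoi edges are dual to the hull edges.
The owner of the distant points of such an edge reports the first
endpoint, in clockwise order, of the dual hull edge. \qed
\end{proof}

\section{An $\Omega(\log^2 n/\log\log n)$ Bandwidth Bound for Random
Points in One Round}\label{sec:randlow}

In a successful run, some node has to vouch for the emptiness of a
region of measure $\Omega(1/n)$. If the region were fixed in advance,
many senders would have $\Omega(\log n/\log\log n)$ points in it, as
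in the classical balls-into-bins estimate~\cite{Go}. They would have
to spend $\Omega(\log n)$ bits on each of these points. The difficulty
is that the receiver may choose its region after reading the messages.

We show that for each sender, all locations outside a fixed set of
measure $o(1/n)$ remain uncertain with noticeable probability. The
senders are independent, so all locations outside a fixed small set
then remain uncertain for many senders at once. This covers every
region that the receiver might choose.

In this section, $\eps\in(0,1/12)$ is a constant and
\[
\sigma=n^{-\eps},\qquad \delta=n^{-2\eps},\qquad
B\le\frac{\eps^2\log^2 n}{4\log\log n}.
\]
The count for event (iv) in the next proof is in the spirit of the
space bound for approximate membership testers~\cite{CFGMW}.

\begin{lemma}\label{lem:one}
Let $X$ be a sequence of $n$ independent uniform points of $\Lambda$,
and let $M$ be a function of $X$ with at most $2^B$ values. There are
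a set $A\subseteq\Lambda$ with $\mu(A)\le 1/(n\log n)$ and, for each
value $m$, a set $W(m)\subseteq\Lambda$ such that:
\begin{enumerate}
\item[(a)] if $T\subseteq W(m)$ and $\mu(T)\le 1/n$, then
\[
\Pr(X\text{ meets }T\mid M=m)\ge\frac{\delta n\mu(T)}{2\log^2 n};
\]
\item[(b)] $\Pr(x\in W(M))\ge\delta$ for every
$x\in\Lambda\setminus A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $m$ \emph{rare} if $\Pr(M=m)<\delta 2^{-B}$. For rare $m$, let
$W(m)=\emptyset$. For all other $m$, let
\[
W(m)=\{x\in\Lambda:\ \Pr(x\text{ occurs in }X\mid M=m)\ge
\delta n/|\Lambda|\}.
\]

To prove (a), we may assume that $m$ is not rare. Let $Y$ be the
number of entries of $X$ in $T$, and put $\nu=n\mu(T)\le 1$. By the
definition of $W(m)$, we have $\Ex[Y\mid M=m]\ge\delta\nu$. Without
conditioning, $\Pr(Y=y)\le\nu^y/y!\le\nu/y!$ for $y\ge1$. Hence, with
$t=\lfloor\log^2 n\rfloor$,
\[
\Ex[Y\,\mathbf 1_{Y>t}\mid M=m]
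\le\frac{2^B\nu}{\delta}\sum_{y>t}\frac1{(y-1)!}
\le\frac{2^{B+1}\nu}{\delta\,t!}\le\frac{\delta\nu}{2}.
\]
The last step uses $t!\ge 2^t$ and $B=o(\log^2 n)$. It follows that
$t\Pr(Y\ge1\mid M=m)\ge\delta\nu/2$, which gives (a).

Let $A$ be the set of points $x$ with $\Pr(x\in W(M))<\delta$, so that
(b) holds. Suppose that $\mu(A)>1/(n\log n)$. Choose $A'\subseteq A$
with $1/(n\log n)\le\mu(A')\le 1/(2n)$, and put
\[
k=\Bigl\lceil\frac{B}{\eps\log n}\Bigr\rceil+1
\le\frac{\eps\log n}{3\log\log n}.
\]
The probability that exactly $k$ entries of $X$ lie in $A'$ is at
least
\begin{equation}\label{eq:heavy}
\Bigl(\frac{n\mu(A')}{k}\Bigr)^k(1-\mu(A'))^n
\ge\tfrac12(\log n)^{-2k}\ge\tfrac12 n^{-2\eps/3}.
\end{equation}
Whenever this happens, one of the following four events occurs.
\begin{enumerate}
\item[(i)] $M$ is rare. This has probability at most $\delta$.
\item[(ii)] $M$ is not rare and $X$ meets $A'\setminus W(M)$. By the
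definition of $W$, this has probability at most
$\delta n\mu(A')\le\delta$.
\item[(iii)] $\mu(A'\cap W(M))>\sigma/n$. Since $A'\subseteq A$, the
left side has expectation at most $\delta/n$. By Markov's inequality,
the probability is at most $\delta/\sigma=\sigma$.
\item[(iv)] For some $m$ with $\mu(A'\cap W(m))\le\sigma/n$, at least
$k$ entries of $X$ lie in $A'\cap W(m)$. This has probability at most
$2^B\binom nk(\sigma/n)^k\le 2^B\sigma^k\le\sigma$.
\end{enumerate}
The four probabilities sum to at most $4n^{-\eps}$, which contradicts
\eqref{eq:heavy}. \qed
\end{proof}

\begin{lemma}\label{lem:many}
Consider a random input and a set $I$ of at least $n/3$ nodes. For
$i\in I$, let $M_i$ be a function of $X_i$ with at most $2^B$ values,
and let $M=(M_i)_{i\in I}$. There are a set $Z\subseteq\Lambda$ with
$\mu(Z)\le 2/(n\log n)$ and a set of \emph{good} values of $M$ with
the following properties. The probability that $M$ is not good is at
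most $\exp(-n^{1-3\eps})$. For every good $m$ and every
$T\subseteq\Lambda\setminus Z$ with $\mu(T)\le1/n$,
\[
\Pr(\text{no node of $I$ has a point in }T\mid M=m)
\le\exp(-n^{2-5\eps}\mu(T)).
\]
\end{lemma}

\begin{proof}
Take $A_i$ and $W_i$ from Lemma~\ref{lem:one}. Let $Z$ consist of the
points that lie in $A_i$ for more than half of the nodes $i\in I$.
Then $\mu(Z)\le 2/(n\log n)$.

For $x\in\Lambda\setminus Z$, the number of $i$ with $x\in W_i(M_i)$
is a sum of independent $0$--$1$ variables with mean at least
$\delta n/6$. Call a value of $M$ good if this number is at least
$\delta n/12$ for all such $x$. By Fact~\ref{f:ch}, $M$ fails to be
good with probability at most
$|\Lambda|e^{-\delta n/48}\le\exp(-n^{1-3\eps})$.

Given $M=m$, the sequences $X_i$ remain independent, each conditioned
on its own message. For good $m$ we have
$\sum_i\mu(T\cap W_i(m_i))\ge\delta n\mu(T)/12$. Apply
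Lemma~\ref{lem:one}(a) to the sets $T\cap W_i(m_i)$. The probability
in question is at most
\[
\prod_{i\in I}\Bigl(1-\frac{\delta n\,\mu(T\cap W_i(m_i))}{2\log^2 n}\Bigr)
\le\exp\Bigl(-\frac{\delta^2n^2\mu(T)}{24\log^2 n}\Bigr),
\]
which implies the stated bound. \qed
\end{proof}

In the next two lemmas we fix the random bits of the protocol. The
bounds hold for every such choice, and therefore also on average.

\begin{lemma}\label{lem:tri}
A one-round protocol with bandwidth $B$ computes a triangulation of a
random input in triangle form with probability at most
$\exp(-n^{1-6\eps})$.
\end{lemma}

\begin{proof}
Except with probability $e^{-\Omega(n^2)}$, each of the four corner
squares of side $1/8$ contains a site, and then the hull contains
$[1/8,7/8]^2$. The edges of a triangulation have total measure at most
$3n^2/U$. So the interiors of its triangles have total measure at
least $1/2$. If the run is successful, some node $j$ therefore reports
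triangles whose interiors contain no site and cover measure at least
$1/(2n)$.

Fix $j$, and apply Lemma~\ref{lem:many} to the messages $M$ that $j$
receives. Whenever the interiors of the triangles reported by $j$
cover measure at least $1/(2n)$, choose in their union a set
$T\subseteq\Lambda\setminus Z$ with $1/(3n)\le\mu(T)\le1/n$. We can
make $T$ a function of $M$ and $X_j$, and $X_j$ is independent of the
other inputs. Thus the probability that $T$ is defined and contains no
site is at most $\exp(-n^{1-3\eps})+\exp(-n^{1-5\eps}/3)$. Summing
over $j$ proves the lemma. \qed
\end{proof}

A Delaunay edge makes a weaker assertion than a triangle. It says that
one of two half-disks is empty, without saying which. We handle this
by using Lemma~\ref{lem:many} twice.

\begin{lemma}\label{lem:edge}
Run a one-round protocol with bandwidth $B$ on a random input.
Consider the event that $S$ is in general position, only Delaunay
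edges are reported, and all those dual to Voronoi edges meeting the
unit square are reported. This event has probability at most
$\exp(-n^{1-12\eps})$.
\end{lemma}

\begin{proof}
Divide the unit square into $n^2$ square \emph{cells} of side $1/n$.
In each cell, take the center as the origin and the side as the unit
of length. Place four axis-parallel \emph{boxes} of side $1/100$ in
the cell, centered at $(-1/4,0)$, $(1/4,0)$, $(0,1/10)$, and
$(0,-1/10)$. Call them left, right, upper, and lower.

Let $p$ be a site in the left box and $q$ a site in the right box. The
disk with diameter $pq$ lies inside the cell. It contains the upper
and lower boxes in its interior, on opposite sides of $pq$. If the
cell has no other site, then $pq$ is a Delaunay edge, and its dual
edge contains the midpoint of $pq$. We then call the cell
\emph{marked}. If instead the upper and lower boxes both contain
sites, then $pq$ is not a Delaunay edge. Indeed, every disk with $p$
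and $q$ on its boundary contains one of the two half-disks with
diameter $pq$.

A cell is marked with probability $10^{-8}/e+o(1)$. Moving one point
changes the number of marked cells by at most two. By
Fact~\ref{f:mcd}, at least $\gamma n^2$ cells are marked, where
$\gamma=10^{-9}$, except with probability $e^{-\Omega(n^2)}$.

Say that a node \emph{claims} a cell if it reports an edge between the
left and right boxes of that cell. It now suffices to bound, for each
node $j$, the probability of the following event $\mathcal E_j$: node
$j$ claims at least $\gamma n$ cells, and none of them has sites in
both its upper and its lower box.

Split the nodes other than $j$ into sets $I_1$ and $I_2$ of size at
least $n/3$. Apply Lemma~\ref{lem:many} to the messages from each set
to $j$, obtaining $Z_1$ and $Z_2$. Put $\theta=10^{-5}$. Call a cell
\emph{spoiled} if its intersection with $Z_1\cup Z_2$ has measure
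above $\theta/n^2$. There are $O(n/\log n)$ spoiled cells. In any
other cell, each box has measure at least $\theta/n^2$ outside
$Z_1\cup Z_2$.

Condition on $X_j$ and on good values of both message vectors. This
fixes the output of $j$. If $j$ claims at least $\gamma n$ cells,
choose a family $\mathcal C$ of $\lceil\gamma n/2\rceil$ unspoiled
cells among them. Let $K=\lceil n^{1-6\eps}\rceil$.

Remove any $K$ cells from $\mathcal C$. The upper boxes of the
remaining cells, minus $Z_1$, have total measure $\Omega(1/n)$ and at
most $1/n$. By Lemma~\ref{lem:many}, they avoid the points of $I_1$
with probability $\exp(-\Omega(n^{1-5\eps}))$. There are at most
$n^K=\exp(o(n^{1-5\eps}))$ choices of the removed cells. So, except
with probability $\exp(-\Omega(n^{1-5\eps}))$, at least $K$ cells of
$\mathcal C$ have a point of $I_1$ in their upper box.

Now condition also on the inputs of $I_1$, and choose $K$ such cells.
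This does not affect the conditional distribution of the inputs of
$I_2$. The lower boxes of the chosen cells, minus $Z_2$, have total
measure between $\theta K/n^2$ and $1/n$. They avoid the points of
$I_2$ with probability at most $\exp(-\theta n^{1-11\eps})$.
Altogether,
\[
\Pr(\mathcal E_j)\le 2\exp(-n^{1-3\eps})
+\exp(-\Omega(n^{1-5\eps}))+\exp(-\theta n^{1-11\eps}).
\]
Summing over $j$ proves the lemma. \qed
\end{proof}

Lemmas~\ref{lem:tri} and~\ref{lem:edge}, with $\eps=(1-\alpha)/12$,
give the following theorem.

\begin{theorem}\label{thm:randlow}
For every constant $\alpha\in(0,1)$ there is a constant $c>0$ with the
following property. On a random input, a one-round protocol with
bandwidth at most $c\log^2 n/\log\log n$ solves either of the problems
below with probability at most $\exp(-n^{\alpha})$:
\begin{enumerate}
\item[(i)] computing some triangulation of $S$ in triangle form;
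\item[(ii)] computing the Voronoi diagram of $S$ in either form.
\end{enumerate}
For the edge form in (ii), this holds even if only the Voronoi edges
meeting the unit square are required.
\end{theorem}

\section{Voronoi Diagram of Random Points in One and in Two Rounds
on Congested Clique}

We now match Theorem~\ref{thm:randlow}. We use the grid
of~\cite{JLLP}, with one additional zone that accounts for the distant
part of the diagram.

\begin{lemma}\label{lem:grid}
There are a fixed partition of the plane into at most $n$ zones $P_j$
and fixed sets $Q_j$ with $\mu(Q_j)=O(1/n)$ such that the following
holds for a random input with probability $1-n^{-\omega(1)}$. For
every $j$, all nearest sites of every point of $P_j$ lie in $Q_j$.
\end{lemma}

\begin{proof}
Open disks cut out only $|\Lambda|^{O(1)}$ different subsets of
$\Lambda$. A set of measure at least $n^{-9/5}$ avoids $S$ with
probability at most $\exp(-n^{1/5})$. So we may assume that every open
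disk of measure at least $n^{-9/5}$ contains a site.

Put $g=\lfloor\sqrt n\rfloor-3$ and $h=1/g$. Partition $[-h,1+h]^2$
into $(g+2)^2<n$ square zones of side $h$. For such a zone $P_j$, let
$Q_j$ consist of the points within distance $3h$ of $P_j$. The open
disk of radius $3h$ around any point of $P_j$ contains a zone lying
inside the unit square. It therefore contains a site, as required.

The last zone is the rest of the plane. Its set $Q$ consists of the
points within distance $1/n$ of the boundary of the unit square,
together with the four corner squares of side $h$. Suppose that a
point $z$ of this zone has a nearest site $p\notin Q$. Let $u$ be the
unit vector from $p$ towards $z$. Since $|z-p|\ge h$, the open disk
with center $p+hu$ and radius $h$ contains no site.

The point $p$ is at distance more than $1/n$ from the nearest side of
the unit square, and at least $h$ from the other three sides. Choose a
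unit vector $v\perp u$ that does not point towards the nearest side.
Then the rectangle
\[
\{p+au+bv:\ 1/(4n)\le a\le 1/(2n),\ \ 0\le b\le n^{-3/4}/2\}
\]
lies in the unit square. It also lies in the disk, because
$b^2\le ha<2ha-a^2$. Its area is $n^{-7/4}/8$, so the disk has measure
above $n^{-9/5}$. This is a contradiction. \qed
\end{proof}

To deliver points in two rounds we use standard tools: power sums
decoded by Newton's identities~\cite{EG}, and the peeling process of
invertible Bloom lookup tables~\cite{GM}. In Section~\ref{sec:worstup}
it will matter that destinations are not needed in the first round and
that a point may have many destinations, so we give the details.

\medskip\noindent
{\bf procedure} $Deliver(K)$

\noindent
{\em Input}: An integer $K\in[n]$, and $n^2$ distinct points with $n$
at each node. Sets $D_1,\dots,D_n\subseteq S$ such that, after the
first round, every node can tell which of them contain a given point
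of $S$.

\noindent
{\em Output}: Node $j$ knows $D_j$, for every $j$.

\begin{enumerate}
\item (First round.) Every node chooses two independent uniformly
random bijections from its points to $[n]$. The two images of a point
are its \emph{relays}. The point is tagged with the names of its
relays and sent to them. Tagged points are encoded as distinct
elements of a prime field of size $n^{O(1)}$ and larger than $16n$.
\item (Second round.) For every $j$, each node sends to $j$ the number
of points of $D_j$ that it relays, and the first $16K$ power sums of
their codes.
\item Node $j$ repeats the following step as long as possible. It
finds a relay having at least one and at most $16K$ points of $D_j$
that are still unknown to $j$. It subtracts the known points of this
relay from the power sums, and recovers the others by Newton's
identities.
\end{enumerate}

\begin{lemma}\label{lem:deliver}
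$Deliver(K)$ has bandwidth $O(K\log n)$. If the sets $D_j$ have size
at most $Kn$ and are independent of the bijections, it fails with
probability at most $n^{-5}$.
\end{lemma}

\begin{proof}
A link carries at most two tagged points in the first round and
$16K+1$ numbers in the second. Put $q=8K$. Suppose that node $j$ stops
too early, and let $Y$ be the set of relays of its unknown points,
with $y=|Y|\ge1$. Each node of $Y$ relays more than $2q$ unknown
points. Hence at least $qy$ points of $D_j$ have both relays in $Y$.

A random bijection maps $i$ given points into a given $y$-element set
with probability at most $(y/n)^i$. Since $eK/q\le1/e$, node $j$ fails
with probability at most
\[
\sum_{y=1}^n\Bigl(\frac{en}{y}\Bigr)^{y}
\Bigl(\frac{eKn}{qy}\Bigr)^{qy}\Bigl(\frac yn\Bigr)^{2qy}
\le\sum_{y=1}^n\Bigl(\frac{y}{en}\Bigr)^{(q-1)y}\le n(en)^{-7}.
\]
The last step uses that $(y/(en))^y$ decreases on $[1,n]$. Summing
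over $j$ finishes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:randup}
On a random input, the Delaunay triangulation, and thus the Voronoi
diagram, can be computed w.h.p.\ in either form and repetition-free
\begin{enumerate}
\item[(i)] in one round with bandwidth $O(\log^2 n/\log\log n)$, and
\item[(ii)] in two rounds with bandwidth $O(\log n)$.
\end{enumerate}
Consequently, for solving either problem of Theorem~\ref{thm:randlow}
w.h.p., the optimal one-round bandwidth is
$\Theta(\log^2 n/\log\log n)$, and the optimal number of rounds with
bandwidth $O(\log n)$ is two.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:zones} and~\ref{lem:grid}, it suffices that node
$j$ learns $S\cap Q_j$. For (i), every node sends its points in $Q_j$
directly to $j$. It has $k$ or more such points with probability at
most $(O(1)/k)^k$. For $k=\lceil 6\log n/\log\log n\rceil$ this is
$n^{-6+o(1)}$, and there are fewer than $n^2$ links.

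For (ii), Fact~\ref{f:ch} gives a constant $K$ such that all sets
$S\cap Q_j$ have size at most $Kn$, except with probability
$e^{-\Omega(n)}$. We run $Deliver(K)$ on these sets. In both cases the
total failure probability is $O(n^{-3})$. \qed
\end{proof}

\section{An $n^{1-\eps}$ Bandwidth Bound for Arbitrary Points in One
Round}

The hard inputs lie near a parabola and have $d$ nested levels. Node
$\ell$ holds $n$ points at level $\ell$. One of them may hide a tiny
arc of the parabola, but node $\ell$ does not know which of its points
matters. The points on the arc are hull vertices only if no level
hides them. A receiver is unlikely to learn whether a given level
hides the arc, and even among $n$ receivers nobody learns this for
more than a few levels.

A point that may or may not hide the data of another party appears in
the skyline lower bound of~\cite{ZZ}. Nested convex chains are
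familiar from multi-pass streaming lower bounds~\cite{CC}. An
arbitrary triangulation needs a further idea, because a single
reported edge is never wrong by itself. We will force the nodes
jointly to report a $K_{3,3}$.

Fix $\eps\in(0,1)$, and put $r=\lceil2/\eps\rceil$ and $d=1000r$. To
each word $w$ of length at most $d$ over the alphabet
$[n]\times\{0,1\}$ we assign a closed interval $I(w)$. The empty word
gets $[0,4(2n)^d]$. The interval of a word of length less than $d$ is
cut into $2n$ equal parts, one for each extension by a letter. Put
$\pi(z)=(z,z^2)$. For nonempty $w$ with $I(w)=[a,b]$, put
\[
q(w)=\bigl((a+b)/2,\ ab\bigr).
\]
This is the intersection of the tangents to the parabola at $\pi(a)$
and $\pi(b)$. Let $G$ consist of all points $q(w)$ and all points
$\pi(z)$ with integer $z\in[-n^2,4(2n)^d]$. These points are distinct
and have integer coordinates.

An input is specified by a \emph{path} $t=(t_1,\dots,t_d)\in[n]^d$ and
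strings $x_1,\dots,x_d\in\{0,1\}^n$. Let
$w_\ell=(t_1,1)\cdots(t_\ell,1)$ and $q_\ell=q(w_\ell)$. Let
$z_1,z_2,z_3$ be the integers in the interior of $I(w_d)$, and let
$p_k=\pi(z_k)$.
\begin{enumerate}
\item Node $\ell\le d$ holds the points
$q\bigl(w_{\ell-1}(i,x_\ell[i])\bigr)$ for $i\in[n]$.
\item Node $d+1$ holds $p_1,p_2,p_3$ and the points $\pi(z)$ for all
endpoints $z$ of $I(w_1),\dots,I(w_d)$.
\item The remaining places at nodes $d+1,\dots,n$ are filled, by a
fixed rule, with distinct points $\pi(z)\in G$ having $z<0$.
\end{enumerate}
The input of node $\ell\le d$ depends only on $t_1,\dots,t_{\ell-1}$
and $x_\ell$. The other inputs depend only on $t$. The \emph{pattern}
of the input is
\[
\Pi=\{\ell\in[d]: x_\ell[t_\ell]=1\}=\{\ell\in[d]: q_\ell\in S\}.
\]

\begin{lemma}\label{lem:geom}
The set $G$ can be perturbed and scaled, once for all inputs, so that
it is in general position, has $O(d\log n)$-bit integer coordinates,
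and every input satisfies the following for $k=1,2,3$.
\begin{enumerate}
\item[(a)] The point $p_k$ is a hull vertex if and only if
$\Pi=\emptyset$.
\item[(b)] If $\Pi=\{\ell\}$, then in every triangulation of $S$ the
segment $q_\ell p_k$ is an edge of two triangles.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the unperturbed set, and let
$f_k(x,y)=y-2z_kx+z_k^2$. Then $f_k(\pi(z))=(z-z_k)^2$, and
$f_k(q(w))=(z_k-a)(z_k-b)$ when $I(w)=[a,b]$. Hence $f_k$ is at most
$-1$ at $q_1,\dots,q_d$, zero at $p_k$, and at least $1$ on the rest
of $G$. Moreover, if $I(w_\ell)=[a,b]$, then $p_k$ lies strictly
inside the triangle $\pi(a)\,q_\ell\,\pi(b)$.

If $\Pi=\emptyset$, then $p_k$ is the unique minimum of $f_k$ on $S$,
so it is a hull vertex. Otherwise it lies inside a triangle spanned by
sites. This proves (a). If $\Pi=\{\ell\}$, then $p_k$ is an interior
vertex of any triangulation. It thus has a neighbor with a smaller
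value of $f_k$, and this can only be $q_\ell$. An edge at an interior
vertex belongs to two triangles. This proves (b).

Let $\Delta=n^{O(d)}$ be an integer bounding the absolute values of
all coordinates. Move each point by at most $1/(100\Delta)$ in each
coordinate. Each value of $f_k$ changes by less than $1/2$, and each
orientation determinant by less than $1$. So the argument above
remains valid.

Put $m=2|G|^3+1$. Move the points one at a time, each within an
$m\times m$ grid of spacing $1/(100\Delta m)$ having a corner at the
point. The points already moved span at most $|G|^3$ lines and
circles. Each of these contains at most $2m$ grid points, so some grid
point avoids them all. Finally, scale by $100\Delta m$. \qed
\end{proof}

Fix a one-round protocol with bandwidth $B\le n^{1-\eps}$, and let
$\rho$ denote all its random bits. Choose $t,x_1,\dots,x_d$
independently and uniformly. Then $\Pi$ is a uniform subset of $[d]$,
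independent of $t$ and $\rho$.

For $\ell\le d$ and $\ell\ne j$, let $M_{\ell j}$ be the message from
$\ell$ to $j$. For $j\le d$, put $M_{jj}=x_j$. The \emph{view}
\[
V_j=(\rho,t,M_{1j},\dots,M_{dj})
\]
determines the output of node $j$. Each $M_{\ell j}$ is a function of
$\rho,t_1,\dots,t_{\ell-1}$, and $x_\ell$. Hence the strings $x_\ell$
are independent given $V_j$, and
\[
\theta_{\ell j}=\Pr(\ell\in\Pi\mid V_j)
\]
depends only on $\rho,t_1,\dots,t_\ell$, and $M_{\ell j}$. We say that
$j$ \emph{knows level} $\ell$ if $|\theta_{\ell j}-1/2|>1/200$. This
is a property of the view, and we keep its meaning when we condition
on $\Pi$.

\begin{lemma}\label{lem:know}
Let $P\subseteq P'\subseteq[d]$ with $|P'\setminus P|\le2$.
\begin{enumerate}
\item[(a)] Given $\Pi=P$, with probability $1-O(1/n)$ no node knows
more than $r$ levels.
\item[(b)] Let $Y_j\ge0$ be a function of $V_j$ that vanishes whenever
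$j$ knows a level of $P'\setminus P$. Then
$\Ex[Y_j\mid\Pi=P']\ge0.96\,\Ex[Y_j\mid\Pi=P]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell\neq j$. Fix $\rho$ and all $t_i,x_i$ with $i<\ell$. We
use the usual entropy argument for the index problem
(cf.~\cite{KNR}). By subadditivity,
\[
\sum_{i=1}^n\bigl(1-H(x_\ell[i]\mid M_{\ell j})\bigr)
\le n-H(x_\ell\mid M_{\ell j})\le B.
\]
The index $t_\ell$ is uniform and independent of $x_\ell$ and
$M_{\ell j}$. Therefore $\Ex[1-H_2(\theta_{\ell j})]\le B/n$, where
$H_2$ is the binary entropy function. By Markov's inequality, $j$
knows level $\ell$ with probability $O(n^{-\eps})$.

The variables that we fixed determine which earlier levels $j$ knows.
So $j$ knows $r$ given levels, all different from $j$, with
probability $O(n^{-\eps r})=O(n^{-2})$. Sum over the $n$ nodes and the
constantly many sets of levels. Conditioning on $\Pi=P$ increases the
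result by at most the constant factor $2^d$.

(b) By Bayes' rule, for every view $v$,
\[
\Pr(V_j=v\mid\Pi=P)=2^d\,\Pr(V_j=v)
\prod_{\ell\in P}\theta_{\ell j}\prod_{\ell\notin P}(1-\theta_{\ell j}).
\]
Suppose that in the view $v$ node $j$ knows no level of
$P'\setminus P$. Then replacing $P$ by $P'$ multiplies the right side
by at least $(99/101)^2>0.96$. Multiply by $Y_j(v)$ and sum over $v$.
\qed
\end{proof}

\begin{theorem}\label{thm:worstlow}
Let $\eps\in(0,1)$ be a constant. There is a family of inputs in
general position, with $O(\eps^{-1}\log n)$-bit integer coordinates,
with the following property. A one-round protocol that fails with
probability $o(1/n)$ on each of these inputs needs bandwidth greater
than $n^{1-\eps}$ to compute
\begin{enumerate}
\item[(i)] the convex hull,
\item[(ii)] the Voronoi diagram in either form, or
\item[(iii)] some triangulation in either form, with repetition-free
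output.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $B\le n^{1-\eps}$. All variables $Y$ below lie in
$[0,n]$. So, given any pattern, the failed runs contribute $o(1)$ to
their expectations.

(i) Given $\Pi=\emptyset$, with probability $1-o(1)$ some node reports
$p_1$ and the first such node knows at most $r$ levels. By averaging,
there is a level $\ell$ such that this node exists and does not know
$\ell$ with probability at least $1-r/d-o(1)\ge0.99$. Let $Y$ be the
number of nodes that report $p_1$ and do not know $\ell$.
Lemma~\ref{lem:know}(b), summed over the nodes, gives
$\Ex[Y\mid\Pi=\{\ell\}]\ge0.95$. But by Lemma~\ref{lem:geom}(a), $Y=0$
in every successful run with this pattern. This is a contradiction.

For (ii) and (iii), let $\kappa=1$ for the edge form and $\kappa=2$
for the triangle form. Let $N_j^{\ell,k}$ count the items reported by
$j$ that are equal to $q_\ell p_k$ or have it as a side. Put
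$a_j^{\ell,k}=\min\{1,N_j^{\ell,k}/\kappa\}$. This is a function of
$V_j$, since the path determines $q_\ell$ and $p_k$. For a
three-element set $L\subseteq[d]$ and $\ell\in L$, let $Y_L^{\ell,k}$
be the sum of $a_j^{\ell,k}$ over the nodes $j$ that know no level of
$L\setminus\{\ell\}$.

Condition on $\Pi=\{\ell\}$. By Lemmas~\ref{lem:geom}(b)
and~\ref{lem:know}(a), with probability $1-o(1)$ there are one or two
nodes whose values $a_j^{\ell,k}$ sum to at least $1$ and which
together know at most $2r$ levels. Two random levels other than $\ell$
include one of these with probability at most $4r/(d-1)$. Averaging
over $L$, we find a fixed set $L$ with
\[
\sum_{\ell\in L}\sum_{k=1}^3\Pr(Y_L^{\ell,k}<1\mid\Pi=\{\ell\})
\le\frac{36r}{d-1}+o(1)\le0.04.
\]
The path is part of every view and is independent of $\Pi$. So, for
each of the nine pairs $(\ell,k)$ and every set $\Gamma$ of paths,
Lemma~\ref{lem:know}(b) gives
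\begin{equation}\label{eq:transfer}
\Ex[Y_L^{\ell,k}\,\mathbf 1_{t\in\Gamma}\mid\Pi=L]
\ge0.96\,\bigl(\Pr(t\in\Gamma)-0.04\bigr).
\end{equation}

(ii) Fix a path, and consider the six points $p_1,p_2,p_3$ and
$q_\ell$, $\ell\in L$. Since $K_{3,3}$ is not planar, one of the nine
segments $q_\ell p_k$ is not a Delaunay edge of these six points. It
is then not a Delaunay edge of any superset. Some pair $(\ell,k)$ has
this property for a set $\Gamma$ of paths of probability at least
$1/9$. For this pair, $Y_L^{\ell,k}\mathbf 1_{t\in\Gamma}=0$ in every
successful run with $\Pi=L$. The left side of \eqref{eq:transfer} is
thus $o(1)$, while the right side exceeds $0.06$.

(iii) In a successful run the output is repetition-free, so
$Y_L^{\ell,k}\le1$. Also, $Y_L^{\ell,k}=0$ unless $q_\ell p_k$ is an
edge of the reported triangulation. Let $\Gamma$ in
\eqref{eq:transfer} be the set of all paths. Given $\Pi=L$, the run is
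successful and its triangulation contains $q_\ell p_k$ with
probability at least $0.96^2-o(1)>0.92$. Since $9\cdot0.08<1$, some
successful run produces a triangulation with all nine edges. These
form a plane drawing of $K_{3,3}$, which is impossible. \qed
\end{proof}

\section{Arbitrary Points in Two Rounds on Congested
Clique}\label{sec:worstup}

The protocol divides the plane according to the Voronoi diagram of a
random sample, with its regions cut radially as by Clarkson~\cite{C}.
Constant-round algorithms such as those of~\cite{DDDFK,G} also rely on
sampling. To finish in two rounds, we announce the sample while the
points are already travelling to their relays. No round is left for
refining a crowded part of the plane, so we must bound the load of all
parts assigned to a node together.

Put $s=\lceil\sqrt{\log n}\,\rceil$ and $b=\lceil n/s\rceil$. A
\emph{ball} is an open disk bounded by a circle through three sites,
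or an open half-plane bounded by a line through two sites. These sites
\emph{define} the ball. For $R\subseteq S$, let $\mathcal B(R)$ be the
set of balls that are defined by points of $R$ and contain no point of
$R$. When $|R|\ge3$, they correspond to the vertices and the unbounded
edges of the Voronoi diagram of $R$. In all cases
$|\mathcal B(R)|\le2|R|$.

Let $|R|\ge3$. Cut the Voronoi region of each $p\in R$ along the
segments from $p$ to its vertices, and along the rays from $p$
parallel to its unbounded edges. This gives at most $6|R|$ closed
\emph{pieces}, each a triangle, a half-strip, or a cone. A piece lies
between two cuts, and each cut corresponds to a ball of
$\mathcal B(R)$. We call these the first and the second ball of the
piece, in clockwise order around $p$. Each ball serves at most six
pieces.

\medskip\noindent
{\bf procedure} $TwoRoundVoronoi(S)$

\noindent
{\em Input}: A set $S$ of $n^2$ points in general position, with $n$
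at each node.

\noindent
{\em Output}: The convex hull and the Delaunay triangulation of $S$,
repetition-free.

\begin{enumerate}
\item Each node divides its points into at most $s$ \emph{blocks} of
size at most $b$, the first of size exactly $b$. Independently for
each block, it selects at most one point, each point with probability
exactly $1/b$. Let $R$ be the set of all selected points, so that
$n\le|R|\le sn$.
\item (First round.) Each node sends its selected points and a list of
$6s$ independent uniform elements of $[n]$ to all nodes. At the same
time it performs Step~1 of $Deliver$.
\item All nodes compute the pieces of $R$ and number them in the same
way. The $i$-th piece is assigned to the node named by the $i$-th
entry of the concatenated lists. Its zone is the piece minus all
earlier pieces. Let $D_j$ be the set of sites lying in a ball of a
piece assigned to $j$.
\item (Second round.) The nodes complete $Deliver(K)$ for the sets
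$D_j$, where $K=O(s)$ is given by Lemma~\ref{lem:load}.
\item Node $j$ applies Lemma~\ref{lem:zones} to the set $R\cup D_j$.
\end{enumerate}

\begin{lemma}\label{lem:conf}
If $z$ lies in a piece assigned to $j$, then all nearest sites of $z$
in $S$ belong to $R\cup D_j$.
\end{lemma}

\begin{proof}
Let the piece belong to the region of $p\in R$, and let $x\notin R$ be
a nearest site of $z$. The function $\varphi(y)=|y-x|^2-|y-p|^2$ is
affine, with $\varphi(p)>0$ and $\varphi(z)\le0$. So either
$\varphi\le0$ at a Voronoi vertex of the piece, or $\varphi$ strictly
decreases along the direction $v$ of one of its two cuts that is a
ray. In the first case, $x$ lies in the closed disk of that vertex,
and by general position in the open disk. In the second case,
$(x-p)\cdot v>0$, so $x$ lies in the half-plane of that ray. \qed
\end{proof}

The next proof compares $R$ with a sparser sample. This is the device
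behind the exponential decay lemma of geometric
sampling~\cite{CF,CS}. We apply it to whole sets of balls.

\begin{lemma}\label{lem:load}
There is $K=O(s)$ such that, with probability at least $1-2n^{-4}$,
every $D_j$ has at most $Kn$ points.
\end{lemma}

\begin{proof}
Obtain $R'$ from $R$ by keeping each point independently with
probability $1/2$. For a set $F$ of balls, let $k(F)$ be the number of
sites in their union. We first show that
\begin{equation}\label{eq:decay}
\Pr(F\subseteq\mathcal B(R))\le
36^{|F|}\,e^{-k(F)/(2b)}\,\Pr(F\subseteq\mathcal B(R')).
\end{equation}
We may assume that the left side is positive. Then the $m\le3|F|$
sites defining the balls of $F$ lie in distinct blocks and outside the
union of $F$. For each other block $\beta$, let $k_\beta$ be the
number of its points in the union. Then $\sum_\beta k_\beta\ge k(F)-mb$
and
\[
\Pr(F\subseteq\mathcal B(R))=b^{-m}\prod_\beta(1-k_\beta/b).
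\]
The same formula holds for $R'$ with $2b$ in place of $b$. For
$0\le x\le1$ we have $1-x\le(1-x/2)^2\le(1-x/2)e^{-x/2}$. So the ratio
of the two probabilities is at most $(2\sqrt e)^m e^{-k(F)/(2b)}$.
Since $(2\sqrt e)^3<36$, this proves \eqref{eq:decay}.

Fix $j$, and let $\mathcal F$ be the set of first balls of the pieces
assigned to $j$. Given $R$, the balls of $\mathcal B(R)$ belong to
$\mathcal F$ independently, each with probability at most $6/n$. Hence
$\Pr(\mathcal F=F)\le(6/n)^{|F|}\Pr(F\subseteq\mathcal B(R))$. By
\eqref{eq:decay}, for every $\lambda>0$,
\begin{align*}
\Pr(k(\mathcal F)>\lambda)
&\le e^{-\lambda/(2b)}\sum_F(216/n)^{|F|}\Pr(F\subseteq\mathcal B(R'))\\
&=e^{-\lambda/(2b)}\,\Ex\bigl[(1+216/n)^{|\mathcal B(R')|}\bigr]
\le e^{432s-\lambda/(2b)}.
\end{align*}
For $\lambda=2b(432s+5\ln n)=O(sn)$, this bound equals $n^{-5}$. The
same argument applies to the second balls. Sum over $j$ and take
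$K=\lceil2\lambda/n\rceil$. \qed
\end{proof}

The sets $D_j$ are independent of the bijections used in $Deliver$.
After the first round, every node knows the balls and their
assignment, so it can test membership in each $D_j$. Thus
Lemma~\ref{lem:deliver} applies, and Lemmas~\ref{lem:zones}
and~\ref{lem:conf} show that the output is correct. Both rounds use
bandwidth $O(s\log n)$, and the failure probability is at most
$2n^{-4}+n^{-5}$. This proves our last theorem.

\begin{theorem}\label{thm:worstup}
Let each node of a congested $n$-clique hold $n$ points of a planar
set $S$ in general position with $O(\log n)$-bit coordinates. The
procedure $TwoRoundVoronoi(S)$ takes two rounds and has bandwidth
$O(\log^{3/2}n)$. W.h.p.\ it computes the convex hull, the Delaunay
triangulation, and the Voronoi diagram of $S$, in either form and with
repetition-free, unsorted output.
\end{theorem}

\section{Concluding Remarks}

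For the Voronoi diagram of random points, the $O(1)$ rounds
of~\cite{JLLP} can be reduced to two and no further at the standard
bandwidth. For worst-case points, under the assumptions of
Theorem~\ref{thm:worstlow}, the bandwidth needed for each of the three
problems drops from almost linear in one round to $O(\log^{3/2}n)$ in
two.

We do not know whether two rounds with bandwidth $O(\log n)$ suffice
for worst-case points. Our lower bounds also leave three cases open.
Theorem~\ref{thm:randlow} does not cover an arbitrary triangulation in
edge form. Theorem~\ref{thm:worstlow} does not cover a constant
failure probability, and its part (iii) does not cover output with
repetitions.

\end{document}
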